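\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eq}[1]{\begin{align*}#1\end{align*}}
\newcommand{\eqn}[1]{\begin{align}#1\end{align}}
\def\subsubsect#1{\vspace{1ex}\noindent\textbf{#1.}}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Long-Run Allocations of the Anytime Optimally Confident UCB Algorithm and the Price of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
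I show that the anytime Optimally Confident UCB algorithm never settles on a division of its plays among $m \geq 2$ optimal arms.
Almost surely its limiting allocations are exactly those with $(\sum_i \sqrt{p_i})^2 \geq m - 1/\eta$, where $\eta$ is its confidence parameter.
I then determine, including the leading constant, the least worst-case regret of a strategy whose allocation always converges.
For $K \geq 100$ Gaussian arms it is $(2/\beta)\sqrt{2n\log\log n}$, where $\sin(\beta)/\beta = 1 - 1/K$.
With three or more arms, converging to a suitable random allocation is strictly cheaper than sharing equally.
\end{abstract}

\section{Introduction}

This article asks whether the OCUCB-$n$ algorithm of \citet{Lat16} eventually gives each arm a definite share of the rounds,
and how much regret it takes to guarantee that such shares exist.
There are $K \geq 2$ arms with unknown means $\mu \in \R^K$. In round $t$ the strategy plays arm $I_t$ and observes $X_t$, which is $\mu_{I_t}$ plus
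independent standard Gaussian noise. Strategies may randomise and do not know the horizon.
Let $\mu^* = \max_i \mu_i$ and $\Delta_i = \mu^* - \mu_i$, and let $T_i(n)$ count the plays of arm $i$ in the first $n$ rounds.
The \emph{allocation} is the probability vector $p(n) = T(n)/n$ and the regret of strategy $\pi$ is $R^\pi_\mu(n) = \sum_i \Delta_i \E[T_i(n)]$.
After trying each arm once, OCUCB-$n$ maximises
\eq{
\gamma_i(t) = \hat\mu_i + \sqrt{\frac{2\eta \log B_i}{T_i}}\,, \qquad
B_i = \max\set{e,\ \log t,\ \frac{t\log t}{\sum_{j=1}^K \min\{T_i,\, T_j^\rho T_i^{1-\rho}\}}}\,,
}
where the counts and the empirical means $\hat\mu_i$ are those after round $t-1$.
For an arm with a constant fraction of the plays, the bonus has exactly the order of the law of the iterated logarithm. This has the following consequence.

\begin{theorem}\label{thm:cluster}
Let $\eta > 1$ and $\rho \in [0,1]$, and suppose there are $m$ optimal arms. Under OCUCB-$n$, almost surely, the limit points of $p(n)$ are exactly
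the probability vectors $p$ that are supported on the optimal arms and satisfy
\eq{
\Big(\sum_i \sqrt{p_i}\Big)^2 \geq m - \frac{1}{\eta}\,.
}
\end{theorem}

The left-hand side equals $k$ for an equal split among $k$ arms, so the algorithm loses up to $1/\eta$ effective arms.
For $m = \eta = 2$ the share of each optimal arm keeps sweeping the whole interval $[\frac12 - \frac{\sqrt3}{4}, \frac12 + \frac{\sqrt3}{4}] \approx [0.07, 0.93]$.

Call a strategy \emph{convergent} if for every $\mu$ the allocation $p(n)$ converges almost surely. The limit may be random and is not constrained in any way.
The worst-case regret bound for OCUCB-$n$ has order $\sqrt{n\ell(n)}$, where $\ell(n) = \log\max\{e, \log n\}$, and this is also the right scale for convergence. Let
\eq{
L(\pi) = \limsup_{n\to\infty}\ \sup_{\mu \,:\, \max_i \Delta_i \leq 1}\ \frac{R^\pi_\mu(n)}{\sqrt{2n\ell(n)}}\,.
}
For a probability vector $w$ and $\delta \in \R^K$ write $\Var_w(\delta) = \sum_i w_i(\delta_i - \ip{w,\delta})^2$. For a random probability vector $W$ define
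\eq{
\psi(w,\delta) = \frac{\ip{w,\delta}}{\max\{1, \Var_w(\delta)\}}\,, \qquad
\Psi(W) = \sup_{\delta \,:\, \min_i \delta_i = 0} \E[\psi(W,\delta)]\,, \qquad
\kappa_K = \inf_W \Psi(W)\,.
}

\begin{theorem}\label{thm:main}
The infimum of $L(\pi)$ over convergent strategies is $\kappa_K$.
It is unchanged if $\pi$ must also satisfy $\limsup_{n\to\infty} R^\pi_\mu(n)/\log n \leq \sum_{i:\Delta_i > 0} 2/\Delta_i$ for all $\mu$.
\end{theorem}

\begin{theorem}\label{thm:const}
Let $\beta_K \in (0,\pi)$ solve $\sin(\beta)/\beta = 1 - 1/K$.
\begin{enumerate}
\item[(a)] The minimum of $\Psi$ over deterministic vectors is $\sqrt{K-1}$, attained by the equal split. Also $\kappa_2 = 1$.
\item[(b)] If $K \geq 3$, then $2/\beta_K \leq \kappa_K < \sqrt{K-1}$.
\item[(c)] If $K \geq 100$, then $\kappa_K = 2/\beta_K$. In particular $\kappa_K \sim \sqrt{2K/3}$ as $K \to \infty$.
\end{enumerate}
\end{theorem}

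Thus convergence is compatible with the optimal asymptotic regret of \citet{LR85}, but not with the minimax rate $\sqrt n$, which
anytime strategies can otherwise achieve \citep{DP16}.
The optimal limit is a lottery. For large $K$, about half of the tied arms receive a share close to $3/(2K)$, and each of the others receives about $3U^2/(2K)$ with $U$ uniform on $[0,1]$.
For large $K$ the resulting regret is below that of OCUCB-$n$ itself (Remark~\ref{rem:ocucb}).

Earlier work on tied arms mostly concerns the distribution of $p(n)$ at one large time.
\citet{KZ21} and \citet{KZ24} prove convergence in probability for UCB, and \citet{PK25} show that this kind of stability fails for the MOSS family.
The closest general lower bounds are by \citet{CL26} and \citet{WYZ26}: for a strategy that learns, the worst-case regret times the worst-case standard deviation of the counts is $\Omega(n^{3/2})$.
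A standard deviation of $o(n)$ therefore forces regret $\omega(\sqrt n)$. This gives no particular extra factor and does not restrict strategies with a random limit.
As for sample paths, \citet{KZ20} show that UCB gives each of two identical arms a positive share almost surely,
and \citet{CK15} discuss a phase change for index policies between equalising tied arms and following the fluctuations of their empirical means.

\subsubsect{Intuition for the constant}
When the arms are tied, the chi-square statistic for equality of the means comes close to $2\log\log n$ infinitely often.
A convergent strategy must eventually ignore evidence of that size and keep to its limit $W$.
If the true gaps are $\delta\sqrt{2\ell(n)/n}$, then it keeps to $W$ for $n/\max\{1,\Var_W(\delta)\}$ of the first $n$ rounds, which explains $\psi$.
For a fixed $W$ the worst gaps are those that become detectable exactly at time $n$.
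For a random $W$ no single choice of gaps is critical for every outcome, and this is the benefit of the lottery.
The iterated logarithm enters here as it does in tests of power one \citep{Far64,DR67}.
The lower bound in Theorem~\ref{thm:main} is proven in Appendix~\ref{app:lower}.

\section{Concentration}

Let $S_{i,s}$ be the sum of the first $s$ noise terms of arm $i$. The Gaussian maximal inequality states that for $y, v > 0$,
\eqn{\label{eq:max}
\PP\{\exists s \leq v : S_{i,s} \geq y\} \leq \exp(-y^2/(2v))\,.
}
The other tool is the functional law of the iterated logarithm.

\begin{lemma}[\citealp{Str64}]\label{lem:strassen}
Let $f_n(u) = (S_{i,\lfloor un\rfloor})_{i \leq K}/\sqrt{2n\ell(n)}$ for $u \in [0,1]$.
Almost surely $(f_n)$ is relatively compact in the uniform norm, and its limit points are exactly the absolutely continuous $f : [0,1] \to \R^K$ with
$f(0) = 0$ and $\int_0^1 \|f'\|_2^2 \leq 1$.
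\end{lemma}

Write $x_i(s) = S_{i,s}/\sqrt{2s\ell(n)}$, leaving $n$ implicit. Almost surely, for every $c > 0$,
\eqn{\label{eq:lil}
\limsup_{n\to\infty}\ \max_i \max_{s \leq n} |x_i(s)| \leq 1
\qquad\text{and}\qquad
\limsup_{n\to\infty}\ \sum_i \max_{cn \leq s \leq n} x_i(s)^2 \leq 1\,.
}
The first claim is the ordinary law of the iterated logarithm. The second follows from Lemma~\ref{lem:strassen}, since each coordinate $g$ of a limit point satisfies $g(u)^2/u \leq \int_0^1 (g')^2$.

\section{Analysis of the OCUCB-$n$ Algorithm}

This section proves Theorem~\ref{thm:cluster}. Fix an outcome on which Lemma~\ref{lem:strassen} and \eqref{eq:lil} hold.
The sum in the definition of $B_i$ is at least $T_i$, so for large $t$,
\eqn{\label{eq:B}
\ell(t) \leq \log B_i \leq \ell(t) + \log(t/T_i)\,.
}
Since $\eta > 1$, there are constants $c, C > 0$ such that for all large $t$, all optimal $i$ and all $j$,
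\eq{
\gamma_i(t) \geq \mu^* + c\sqrt{\frac{\ell(t)}{T_i}} \qquad\text{and}\qquad
\gamma_j(t) \leq \mu_j + C\sqrt{\frac{\ell(t) + \log(t/T_j)}{T_j}}\,.
}
Hence suboptimal arms have $T_j(n) = O(\log n)$. Next let $j$ be the most played arm at time $n$, and compare the indices in the last round $t \leq n$ in which it was played.
As $T_j(t-1) \geq n/K - 1$, every optimal arm has $T_i(n) \geq c_0 n$ for all large $n$, where $c_0 > 0$ is deterministic.
Now let $\tilde\gamma_i(t) = (\gamma_i(t) - \mu^*)\sqrt{n/(2\ell(n))}$. By \eqref{eq:B}, for optimal $i$ and any fixed $c' > 0$, uniformly in $t \in [c'n, 2n]$,
\eqn{\label{eq:index}
\tilde\gamma_i(t) = \frac{x_i(s) + \sqrt\eta}{\sqrt{s/n}} + o(1)\,, \qquad \text{where } s = T_i(t-1)\,.
}
In the next two paragraphs $i$ and $j$ range over optimal arms.

\subsubsect{Every limit point satisfies the inequality}
Let $t_i \geq c_0 n$ be the last round up to $n$ in which $i$ was played. Choose $j$ with the smallest $t_j$ and put $\Lambda_n = \tilde\gamma_j(t_j)$, which is positive and bounded.
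Arm $j$ had the largest index in round $t_j$, so by \eqref{eq:index} and $T_i(t_j - 1) \leq T_i(n)$,
\eq{
x_i(T_i(t_j - 1)) \leq \Lambda_n\sqrt{p_i(n)} - \sqrt\eta + o(1)\,.
}
Between rounds $t_j$ and $t_i$ arm $j$ gains at most one sample. The limits in Lemma~\ref{lem:strassen} are continuous, so $\tilde\gamma_j(t_i) = \Lambda_n + o(1)$.
Arm $i$ had the largest index in round $t_i$, so
\eq{
x_i(T_i(n) - 1) \geq \Lambda_n\sqrt{p_i(n)} - \sqrt\eta - o(1)\,.
}
Together these give
\eqn{\label{eq:sandwich}
\big|\Lambda_n\sqrt{p_i(n)} - \sqrt\eta\big| \leq \max_{c_0^2 n/2 \leq s \leq n} |x_i(s)| + o(1)\,.
}
Square, sum over $i$, and use \eqref{eq:lil} and $\sum_i p_i(n) \to 1$ to obtain
\eq{
1 + o(1) \geq \Lambda_n^2 - 2\Lambda_n\sqrt\eta\sum_i\sqrt{p_i(n)} + \eta m \geq \eta m - \eta\Big(\sum_i\sqrt{p_i(n)}\Big)^2\,.
}

\subsubsect{Every such vector is a limit point}
Let $p$ be as in the theorem. By Cauchy--Schwarz its support has size at least $m - 1/\eta > m - 1$, so all $p_i > 0$.
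Put $\Lambda = \sqrt\eta\sum_i\sqrt{p_i}$ and $y_i = \Lambda\sqrt{p_i} - \sqrt\eta$. Then $\sum_i y_i^2 = \eta m - \Lambda^2 \leq 1$.
By Lemma~\ref{lem:strassen} there is a subsequence along which, for every $i$, the $i$th coordinate of $f_n(u)$ tends uniformly to $y_i\min\{u,p_i\}/\sqrt{p_i}$.
For such $n$ let $t$ be the first round in which some arm $j$ is played with $T_j(t-1) \geq p_j n$, and put $q_i = T_i(t-1)/n$.
Then $nq_i \leq \lceil p_i n\rceil$ for all $i$. So $p_j n \leq t \leq 2n$ for large $n$, and the $q_i$ are bounded away from zero. By \eqref{eq:index},
\eq{
\tilde\gamma_i(t) = \frac{y_i}{\sqrt{p_i}} + \sqrt{\frac{\eta}{q_i}} + o(1) = \Lambda + \sqrt\eta\left(\frac{1}{\sqrt{q_i}} - \frac{1}{\sqrt{p_i}}\right) + o(1)\,.
}
The largest of these is $\tilde\gamma_j(t) = \Lambda + o(1)$. Therefore $q_i \to p_i$ for every $i$ and $p(t-1) \to p$. \qed

\begin{remark}\label{rem:prob}
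By \eqref{eq:max} the right-hand side of \eqref{eq:sandwich} tends to zero in probability. So $p(n)$ does converge in probability, to the equal split among the optimal arms.
\end{remark}

\begin{remark}\label{rem:ocucb}
$L(\text{OCUCB-}n) \geq (1 - o(1))\sqrt{\eta K}$ as $K \to \infty$. To see this, fix $q \in (1/K,1)$ and
$0 < b < \sqrt{\eta(K-1)/(1-q)} - \sqrt{\eta/q}$, and give arms $2,\dots,K$ the gap $b\sqrt{2\ell(n)/n}$.
For fixed small $\epsilon$, with probability tending to one, $|x_i(s)|$ is at most $(1+\sqrt\eta)/2$ for all $s \leq n$ and at most $\epsilon$ for $\epsilon n \leq s \leq n$.
Suppose this holds and $T_1(t-1) = \lceil qn\rceil$ for some $t \leq n$. By \eqref{eq:B}, $\tilde\gamma_1(t) \leq (\sqrt\eta + 2\epsilon)/\sqrt q$.
Some other arm $i$ has $s \leq (1-q)n/(K-1)$ samples, and $\tilde\gamma_i(t) \geq (x_i(s) + \sqrt\eta - \epsilon)\sqrt{n/s} - b$.
This exceeds $\tilde\gamma_1(t)$ whether or not $s \geq \epsilon n$. Hence $T_1(n) \leq \lceil qn\rceil$ and $L \geq b(1-q)$. Now take $q = K^{-1/2}$.
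\end{remark}

\section{Proof of Theorem \ref{thm:main}}

In view of Appendix~\ref{app:lower} it remains to construct a strategy. It draws $W$ once, finds the nearly optimal arms from the counts of an index algorithm,
and plays them according to $W$ for as long as they look tied.

\subsection*{Step 1: The strategy and preliminary lemmas}

If $\delta_i = 0$, then $\Var_w(\delta) \geq w_i\ip{w,\delta}^2$. Consequently, for $\delta \geq 0$ with $\delta_i = 0$ and $w_i > 0$,
\eqn{\label{eq:meanvar}
\ip{w,\delta} \leq \sqrt{\Var_w(\delta)/w_i} \qquad\text{and}\qquad \psi(w,\delta) \leq 1/\sqrt{w_i}\,.
}

\begin{lemma}\label{lem:round}
The value of $\kappa_K$ is unchanged if the coordinates of $W$ are required to be positive multiples of $1/M$ for some deterministic integer $M$.
\end{lemma}

\begin{proof}
Let $\epsilon \in (0,1)$ and $M \geq 2K/\epsilon$. Round the numbers $(1-\epsilon)W_i + \epsilon/K$ up or down to multiples of $1/M$, preserving their sum.
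The result is $W' = (1-\epsilon)W + \epsilon U$, where $U$ is a probability vector with all $U_i \geq 1/(2K)$.
Variance is concave in the weights, so by \eqref{eq:meanvar},
\eq{
\psi(W',\delta) \leq \psi(W,\delta) + \frac{\epsilon\ip{U,\delta}}{\max\{1,\epsilon\Var_U(\delta)\}} \leq \psi(W,\delta) + \sqrt{2\epsilon K}\,.
}
Now let $\epsilon \to 0$.
\end{proof}

Fix such a $W$ and a parameter $\eta > 1$. Implied constants may depend on $K$, $M$ and $\eta$.
The strategy interleaves several processes, each of which uses only its own samples.

The \emph{base algorithm} tries each arm once. After that, in its $r$th step it plays the arm $J_r$ maximising
\eq{
\gamma^b_i(r) = \hat\mu_i + \sqrt{\frac{2f(r/N_i(r-1))}{N_i(r-1)}}\,, \qquad f(x) = \log x + 3\log(1 + \log x)\,,
}
where $N_i(r)$ counts its plays of $i$ in $r$ steps. Its \emph{candidate set} is $A_r = \{i : N_i(r) \geq r^{1/4}\}$.

For each nonempty set $A$ of arms there is also a \emph{stream}. Obtain $W^A$ from $W$ by moving all mass outside $A$ to the arm $\min A$.
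A \emph{block} of stream $A$ consists of $MW^A_i$ plays of each $i \in A$.
Suppose the stream has used $x$ rounds and has empirical means $\hat\mu^A$. It is \emph{open in phase $r$} if $x = 0$ or
\eqn{\label{eq:test}
x\Var_{W^A}(\hat\mu^A) \leq 2\eta\,\ell(r)\,.
}
The strategy $\pi$ draws $W$ and then does the following in phases $r = 1,2,\dots$
\begin{enumerate}
\item Run step $r$ of the base algorithm.
\item If $J_r \in A_r$, then play blocks of stream $A_r$ while it is open, up to $g(r) = \lceil \ell(r)^{1/4}\rceil$ blocks.
\end{enumerate}

Indices like $\gamma^b$ go back to \citet{Lai87}. The next lemma is standard in substance \citep[compare][]{Lat16,MG17} and is proven in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
(a) The $n$-step regret of the base algorithm is $O(\sqrt n)$, uniformly over gaps at most one.
(b) For fixed $\mu$ it is at most $(1+o(1))\sum_{i:\Delta_i>0} 2\log(n)/\Delta_i$.
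(c) For fixed $\mu$, the number of $r$ for which $J_r$ is suboptimal and belongs to $A_r$ has finite expectation.
\end{lemma}

Let $G_n$ be the event that the noise of the base algorithm satisfies $|S_{i,s}| \leq 2\sqrt{s\ell(n)}$ for all $i$ and $s \leq n$.
It does not depend on $\mu$. By \eqref{eq:lil} it holds for all large $n$ almost surely, so $\PP(G_n) \to 1$.
The following adapts the observation of \citet{Lat16} that the count of an optimistic arm chases the other counts.

\begin{lemma}\label{lem:chase}
Let $n$ be large enough, depending only on $K$. If $G_n$ holds and $\Delta_i \leq n^{-1/3}$, then $i \in A_r$ for all $n^{1/3} \leq r \leq n$.
\end{lemma}

\begin{proof}
Suppose $N_i(r) < r^{1/4}$ and let $r/2 < t \leq r$. Then $2f(t/N_i(t-1)) \geq \log r$, so
\eq{
\gamma^b_i(t) \geq \mu^* - r^{-1/3} + \big(\sqrt{\log r} - 2\sqrt{\ell(n)}\big)r^{-1/8} \geq \mu^* + r^{-1/8}\,.
}
An arm with at least $\sqrt r$ samples has index at most $\mu^* + O(r^{-1/4}\sqrt{\log r})$ and cannot be played in step $t$.
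So there are at most $K(\sqrt r + 1) < r/2$ such steps, which is a contradiction.
\end{proof}

\subsection*{Step 2: Convergence}

Let $A$ be the set of optimal arms. By Lemma~\ref{lem:base}c, almost surely each suboptimal arm has $N_i(r) < r^{1/4}$ for all large $r$.
With Lemma~\ref{lem:chase} this gives $A_r = A$ for all large $r$.
After stream $A$ has used $x$ rounds, its statistic in \eqref{eq:test} is at most $\sum_{i\in A} (S^A_{i,s_i})^2/s_i$,
where $S^A$ denotes its noise sums and $s_i = xW^A_i \geq x/M$. By \eqref{eq:lil} this is at most $(2+o(1))\ell(x)$.
In phase $r$ we have $x \leq Mrg(r)$, so the stream is open throughout all late phases.
It therefore receives $g(r)$ blocks in all but $O(R^{1/4})$ of the phases $r \leq R$.
The other processes use $R + O(1)$ rounds in those phases. Since $g(r) \to \infty$, it follows that $p(n) \to W^A$.

\subsection*{Step 3: Regret decomposition}

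Assume that all gaps are at most one and let $h = 2\eta\ell(n)$. For each stream put
\eq{
\Delta_A = \min_{i\in A}\Delta_i\,, \qquad m_A = \ip{W^A,\Delta} - \Delta_A\,, \qquad V_A = \Var_{W^A}(\Delta)\,.
}
A block costs $M(\Delta_A + m_A)$, and $m_A \leq \sqrt{MV_A}$ by \eqref{eq:meanvar}.
Let $x_A \leq n$ be the number of rounds the stream used before the last block it started by time $n$, with $x_A = 0$ if there is none.
At most $n$ phases start by time $n$, and a block in phase $r$ has $\Delta_A \leq \Delta_{J_r}$. By Lemma~\ref{lem:base}a,
\eqn{\label{eq:decomp}
R^\pi_\mu(n) \leq (1 + Mg(n))\,\E\sum_{r=1}^n \Delta_{J_r} + \E\sum_A m_A(x_A + M) = \E\sum_A m_Ax_A + o(\sqrt{nh})\,.
}
Only streams with $V_A > 0$ contribute to the last sum. Let $Z_A = \sqrt M\sum_{i\in A}\max_{s\leq n}|S^A_{i,s}|$, so that $\E[Z_A] = O(\sqrt n)$ by \eqref{eq:max}.
The stream was open after $x_A$ rounds and the standard deviation is a seminorm, which gives
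\eq{
x_A\sqrt{V_A} \leq \sqrt{hx_A} + Z_A\,.
}
If $x_A > h/V_A$, then $x_A - \sqrt{hx_A/V_A} \geq (x_A - h/V_A)/2$, and so $\sqrt{V_A}(x_A - h/V_A) \leq 2Z_A$. In all cases
\eqn{\label{eq:stream}
m_Ax_A \leq m_A\min\{n,\, h/V_A\} + 2\sqrt M Z_A\,.
}

\subsection*{Step 4: Combining the bounds}

The first term in \eqref{eq:stream} is at most $\sqrt{Mnh}$, so the complement of $G_n$ contributes $o(\sqrt{nh})$ to \eqref{eq:decomp}.
On $G_n$ only the stream $A^* = \{i : \Delta_i \leq n^{-1/3}\}$ matters.
\begin{itemize}
\item If $A \not\supseteq A^*$, then Lemma~\ref{lem:chase} gives $x_A \leq Mg(n)n^{1/3}$.
\item If $A \supsetneq A^*$, then $A$ contains an optimal arm and an arm with gap above $n^{-1/3}$. So $V_A \geq n^{-2/3}/(2M)$ and $m_Ah/V_A = O(hn^{1/3})$.
\item If $A = A^*$, then let $\delta_i = \Delta_i\sqrt{n/h}$ for $i \in A$ and $\delta_i = \delta_{\min A}$ otherwise.
This vector is deterministic with minimum zero, and $m_A\min\{n,h/V_A\} = \sqrt{nh}\,\psi(W,\delta)$.
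\end{itemize}
Therefore $R^\pi_\mu(n) \leq (\Psi(W) + o(1))\sqrt{nh}$ uniformly in $\mu$, which means that $L(\pi) \leq \sqrt\eta\,\Psi(W)$.
By Lemma~\ref{lem:round} this can be made arbitrarily close to $\kappa_K$.

\subsubsect{Asymptotic analysis}
Fix any $\mu$. A stream of optimal arms has no regret. A stream of suboptimal arms costs $O(g(n))$ by Lemma~\ref{lem:base}c.
Every other stream has $V_A > 0$ for each of the finitely many values of $W$.
By \eqref{eq:test}, either $x_A \leq 4h/V_A$ or one of its empirical means is wrong by at least $\sqrt{V_A}/2$ after $x_A$ rounds.
The last time the latter happens has finite expectation by the Gaussian tail bound.
So the streams cost $O(\ell(n))$ in total, and Lemma~\ref{lem:base}b completes the proof. \qed

\section{Proof of Theorem \ref{thm:const}}

\subsection*{Step 1: Equal gaps}

Suppose $\delta \geq 0$ and $\delta_1 = 0$, and write $w = W_1$. If $w = 1$, then $\psi(W,\delta) = 0$.
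Otherwise let $D$ and $s^2$ be the mean and variance of $\delta_2,\dots,\delta_K$ under the weights $\nu_j = W_j/(1-w)$. Then
\eqn{\label{eq:psi}
\psi(W,\delta) = \frac{(1-w)D}{\max\{1,\,(1-w)(wD^2 + s^2)\}} \leq \phi_D(w)\,, \quad\text{where } \phi_x(w) = \min\set{x(1-w),\, \frac{1}{xw}}\,.
}
Equality holds when $\delta_2 = \dots = \delta_K$. The same applies to any arm, so
\eqn{\label{eq:marginal}
\Psi(W) \geq \E[\phi_x(W_i)] \qquad\text{for all $i$ and all $x > 0$}\,.
}
With $u = \sqrt{w(1-w)}$ and $0 < w < 1$ we may also write
\eqn{\label{eq:phi}
\phi_x(w) = (1-w)\min\set{x,\, \frac{1}{xu^2}} = \sqrt{\frac{1-w}{w}}\ e^{-|\log(xu)|}\,.
}
Thus a deterministic $W$ has $\Psi(W) = \max_i\sqrt{1/W_i - 1}$, whose minimum is $\sqrt{K-1}$.
If $K = 2$, then some arm has $\E[W_i] \leq 1/2$, and $\phi_2(w) = 2(1-w)$ gives $\Psi(W) \geq 1$. This proves (a).

Now let $K \geq 3$ and let $W$ be Dirichlet with all parameters equal to $a > 1$.
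Then $\nu$ is independent of $w$, so $\Psi(W) = \sup_x\E[\phi_x(w)]$ by \eqref{eq:psi}. Also $\E[(1-w)/w] = (K-1)a/(a-1)$.
As $a \to \infty$, $\sqrt a(w - 1/K)$ has a nondegenerate Gaussian limit. Since $1/K \neq 1/2$, so does $\sqrt a\log u$ after centring.
Hence there is a $c > 0$ such that for all large $a$ and all $x$, with probability at least $1/2$, both $w \leq 1/2$ and $|\log(xu)| \geq c/\sqrt a$.
By \eqref{eq:phi} and Jensen's inequality, for large $a$,
\eq{
\Psi(W) \leq \sqrt{\frac{(K-1)a}{a-1}} - \frac{1 - e^{-c/\sqrt a}}{2} < \sqrt{K-1}\,.
}

\subsection*{Step 2: The optimal marginal}

Let $K \geq 3$ and $\beta = \beta_K$, which is less than $\pi/2$ because $2/\pi < 2/3$.
Let $\alpha$ have density $(1 - \tan^2\alpha)/\beta$ on $(0,\beta/2)$ and an atom of mass $\tan(\beta/2)/\beta$ at $\beta/2$. These masses sum to one.
Let $F$ be the law of $w = \sin^2\alpha$, and put $w_0 = \sin^2(\beta/2)$ and $u_0 = \sin(\beta)/2$.
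Since $u = \sin(2\alpha)/2$ and $(1-w)(1-\tan^2\alpha) = \cos 2\alpha$, every bounded function $H$ satisfies
\eq{
\E_F[(1-w)H(u)] = \frac1\beta\left(\int_0^{u_0}H(u)\,du + u_0H(u_0)\right)\,.
}
Taking $H = 1$ and then $H(u) = \min\{x, 1/(xu^2)\}$ gives
\eqn{\label{eq:F}
\E_F[w] = \frac1K \qquad\text{and}\qquad \E_F[\phi_x(w)] = \frac2\beta\min\{1,\, xu_0\}\,.
}

To show that no marginal does better, let $z = 1/(w(1-w))$ and let $\omega(z)$ be the solution in $(0,1]$ of $\omega + 2 + 1/\omega = z$.
Then $w/(1-w) \geq \omega(z)$, with equality for $w \leq 1/2$. Moreover $\omega'(\infty) = 0$ and $\omega''(z) = 2(z^2 - 4z)^{-3/2} > 0$.
With $z_0 = u_0^{-2} > 4$ define
\eq{
\Gamma(z) = \int_{z_0}^\infty \min\{v,z\}\,\omega''(v)\,dv\,, \qquad\text{so that}\quad \Gamma'(z) = -\omega'(\max\{z,z_0\})\,.
}
Thus $\Gamma + \omega$ equals a constant $b > 0$ on $[z_0,\infty)$ and, by convexity of $\omega$, is at least $b$ on $[4,z_0]$.
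Let $\lambda$ be the finite measure $\sqrt v\,\omega''(v)\,dv$ on $(z_0,\infty)$, with total mass $|\lambda|$.
Multiplying by $1-w$ and using $(1-w)\min\{v,z\} = \sqrt v\,\phi_{\sqrt v}(w)$ gives
\eq{
\int\phi_{\sqrt v}(w)\,\lambda(dv) \geq b - (b+1)w\,, \qquad\text{with equality for } w \leq w_0\,.
}
This extends to $w \in \{0,1\}$ by continuity. Integrating against $F$ and using \eqref{eq:F} shows that $2|\lambda|/\beta = b - (b+1)/K$.
Any $W$ has a coordinate with $\E[W_i] \leq 1/K$, so \eqref{eq:marginal} gives $|\lambda|\Psi(W) \geq b - (b+1)/K$.
Hence $\Psi(W) \geq 2/\beta$, which completes (b).

\subsection*{Step 3: Constructing the lottery}

We need $K$ shares that each have law $F$ and sum to one. This is a question of complete mixability.
The following is a variant of a theorem of \citet{PWW13} and is proven in Appendix~\ref{app:mix}.

\begin{lemma}\label{lem:mix}
Let $K \geq 5$. If a probability measure on $[0,1]$ dominates $4/K$ times Lebesgue measure, then it is the marginal of an exchangeable vector in $[0,1]^K$ with constant sum.
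\end{lemma}

From now on $K \geq 100$. Then $\beta < 1/4$, and $1/K \geq \beta^2/6 - \beta^4/120$ gives $\beta^2 \leq 6.02/K$. Therefore
\eq{
0.99\,\beta^2/4 \leq w_0 \leq \beta^2/4 \leq \min\{1/64,\ 1.505/K\}\,.
}
The density of $F$ on $(0,w_0)$ is $(1-\tan^2\alpha)/(\beta\sin2\alpha) \geq 0.98/\beta^2 \geq 4/(Kw_0)$.
After rescaling, Lemma~\ref{lem:mix} provides an exchangeable $W$ with marginal $F$ and constant sum. By \eqref{eq:F} the sum is one.

\subsection*{Step 4: Unequal gaps}

It remains to show that $\E[\psi(W,\delta)] \leq 2/\beta$ for every $\delta \geq 0$ with $\delta_1 = 0$.
Let $d$ and $\sigma^2$ be the unweighted mean and variance of $\delta_2,\dots,\delta_K$. By \eqref{eq:F} we may assume $\sigma > 0$.
The weights satisfy $\nu_j \leq 1.6/(K-1)$, so $\sum_j(\nu_j - \frac{1}{K-1})^2 \leq 0.6/(K-1)$. By Cauchy--Schwarz and
the identity $s^2 + (D-d)^2 = \sum_j\nu_j(\delta_j - d)^2$,
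\eqn{\label{eq:sure}
|D - d| \leq 0.8\sigma \qquad\text{and}\qquad s^2 \leq 1.6\sigma^2\,.
}
Given $w$ the weights are exchangeable, so $\E[(D-d)^2\,|\,w] = (K-1)\sigma^2\,\E[\nu_2^2 - \nu_2\nu_3\,|\,w] \leq 1.6\sigma^2/(K-1)$. It follows that
\eqn{\label{eq:moments}
\E[D\,|\,w] = d\,, \qquad \E[(D-d)^2\,|\,w] \leq \frac{\sigma^2}{60}\,, \qquad \E[s^2\,|\,w] \geq \frac{59\sigma^2}{60}\,.
}

\subsubsect{Case $\sigma \leq d$}
By \eqref{eq:F} it is enough to show that $\E[\psi\,|\,w] \leq \phi_d(w)$. First, $\E[\psi\,|\,w] \leq \E[(1-w)D\,|\,w] = (1-w)d$.
Second, $w\psi \leq D/(D^2+s^2)$ by \eqref{eq:psi}, so it suffices that this ratio has conditional mean at most $1/d$.
That claim is homogeneous in $\delta$, so take $d = 1$. By \eqref{eq:sure}, $0.2 \leq D \leq 1.8$ and $D(D^2+s^2) \leq 9$. Hence
\eq{
\frac{D}{D^2+s^2} = 1 - (D-1) + \frac{(D-1)^2}{D} - \frac{s^2}{D(D^2+s^2)} \leq 1 - (D-1) + 5(D-1)^2 - \frac{s^2}{9}\,.
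}
By \eqref{eq:moments} the conditional mean is at most $1 + (\frac{5}{60} - \frac{59}{540})\sigma^2 \leq 1$.

\subsubsect{Case $\sigma > d$}
By \eqref{eq:sure} and \eqref{eq:moments}, the event $s^2 \geq \sigma^2/2$ has conditional probability at least $(\frac{59}{60} - \frac12)/1.1 \geq 0.4$ given $w$.
On this event $\psi \leq D/s \leq 1.8\sqrt2 \leq 2.6$.
For the remaining outcomes let $x$ be an unweighted median of $\delta_2,\dots,\delta_K$.
The sets $\{j : \delta_j \leq x\}$ and $\{j : \delta_j \geq x\}$ each have $\nu$-weight at least $0.2$, so $|D - x| \leq \sqrt5\,s$.
By Cauchy--Schwarz, $x^2 \leq (1/w + 5)(wD^2 + s^2)$.
The denominator in \eqref{eq:psi} is therefore at least $\max\{1, w(1-w)x^2\}/(1+5w)$, and it is also at least $(1-w)s$. Using $D \leq x + \sqrt5\,s$,
\eq{
\psi \leq (1+5w)\phi_x(w) + \sqrt5 \leq 1.08\,\phi_x(w) + 2.6\,.
}
Thus $\E[\psi\,|\,w] \leq 2.6 + 0.65\,\phi_x(w)$. Since $2/\beta \geq 8$, \eqref{eq:F} gives $\E[\psi] \leq 2.6 + 0.65\cdot2/\beta \leq 2/\beta$.
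This proves (c). The asymptotic form follows from $\beta_K^2 \sim 6/K$. \qed

\section{Discussion}

The iterated logarithm in the index of OCUCB-$n$ guarantees every optimal arm a positive share, but not a definite one.
Definite shares are available for the same order of worst-case regret, and for no smaller order. Several questions remain.

\subsubsect{Few arms}
For $3 \leq K < 100$, Theorem~\ref{thm:main} identifies the optimal constant, but I have no closed form for it. The threshold $100$ was not optimised.
Some restriction is needed for the construction. When $K = 3$ we have $w_0 < 1/2$ while $F$ has mass arbitrarily near zero, so three shares with law $F$ cannot always sum to one.

\subsubsect{Breaking ties}
One might hope to avoid the cost by committing to a single tied arm.
But $\phi_x(0) = x$, so \eqref{eq:marginal} gives $\Psi(W) = \infty$ whenever a coordinate of $W$ vanishes with positive probability.
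By Theorem~\ref{thm:lower} below, such a strategy has $L(\pi) = \infty$.

\subsubsect{Finite-time guarantees}
The results are asymptotic in $n$ with $K$ fixed, and the lower-order terms of the construction are large.
I do not know whether a nearly optimal convergent strategy can also retain the finite-time bound of \citet{Lat16}, or whether it can be an index algorithm.

\appendix

\section{Lower Bound}\label{app:lower}

\begin{theorem}\label{thm:lower}
Let $\pi$ be convergent. Let $\PP$ be the law of the interaction when all arms have the same mean $\theta \sim \mathcal N(0,1)$, and let $W = \lim_n p(n)$ under $\PP$.
Then $L(\pi) \geq \Psi(W)$.
\end{theorem}

\begin{proof}
Fix $\delta$ with $\min_i\delta_i = 0$ and $\epsilon \in (0,1)$. Implied constants may depend on both. Let
\eq{
n_k = k!\,, \qquad h_k = 2(1-\epsilon)\log k\,, \qquad a_k = \sqrt{h_k/n_k}\,,
}
and let $\QQ_k$ be the law when $\mu_i = \theta - a_k\delta_i$ with $\theta \sim \mathcal N(0,1)$.
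Let $\F_t$ be generated by the internal randomness of $\pi$ and $X_1,\dots,X_t$.
Given $\F_{t-1}$, the reward $X_t$ is Gaussian with variance $1 + 1/t$ under both laws.
Its mean is $\frac1t\sum_{s<t}X_s$ under $\PP$, and under $\QQ_k$ it is shifted by $a_kd_t$, where $d_t = \frac1t\sum_{s<t}\delta_{I_s} - \delta_{I_t}$.
So under $\QQ_k$ the log-likelihood ratio on $\F_t$ is $H_t/2$ plus a martingale with predictable quadratic variation
\eqn{\label{eq:H}
H_t = a_k^2\sum_{s=1}^t\frac{d_s^2}{1+1/s} = a_k^2\left(t\Var_{p(t)}(\delta) + \frac{t}{t+1}\ip{p(t),\delta}^2\right)\,.
}
The second equality is the usual recursion for the centred sum of squares of $0,\delta_{I_1},\dots,\delta_{I_t}$.
In particular $H_{n_{k-1}} = O(\log(k)/k)$. By Pinsker's inequality, the total variation distance between $\PP$ and $\QQ_k$ on $\F_{n_{k-1}}$ tends to zero.

Let $w_k = p(n_{k-1})$ and $t_k = \lfloor n_k/\max\{1, \Var_{w_k}(\delta) + \epsilon\}\rfloor$, so that $n_{k-1} < t_k \leq n_k$ for large $k$.
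Let $\tau_k$ be the first $t > n_{k-1}$ at which $\ip{p(t),\delta}$ or $\Var_{p(t)}(\delta)$ differs by more than $\epsilon$ from its value at time $n_{k-1}$.
Put $E_k = \{\tau_k \leq t_k\} \in \F_{n_k}$. Since $p(n)$ converges, $\PP$-almost surely only finitely many $E_k$ occur.
By L\'evy's conditional Borel--Cantelli lemma this implies
\eqn{\label{eq:BC}
\sum_k\PP(E_k\,|\,\F_{n_{k-1}}) < \infty \qquad \PP\text{-almost surely}\,.
}
Applying \eqref{eq:H} one round before $\min\{\tau_k,t_k\}$ shows that $H_{\min\{\tau_k,t_k\}} \leq h_k + O(a_k^2)$.
Consider the log-likelihood ratio of rounds $n_{k-1}+1,\dots,\min\{\tau_k,t_k\}$.
By Chebyshev's inequality it exceeds $(1-\epsilon/2)\log k$ with conditional $\QQ_k$-probability $O(1/\log k)$. Changing measure on the complementary event gives
\eq{
Y_k := \QQ_k(E_k\,|\,\F_{n_{k-1}}) \leq k^{1-\epsilon/2}\,\PP(E_k\,|\,\F_{n_{k-1}}) + O(1/\log k)\,.
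}
With \eqref{eq:BC} this shows that $\frac1j\sum_{k\leq j}Y_k \to 0$ almost surely under $\PP$. By bounded convergence, $\E_\PP[Y_k] \to 0$ along a subsequence.
By the total variation bound, $\QQ_k(E_k) \to 0$ along the same subsequence.

Outside $E_k$, the sum of the gaps of the arms played by time $n_k$ is at least $a_kt_k(\ip{w_k,\delta} - \epsilon)$.
After division by $a_kn_k$ this expression is bounded and $\F_{n_{k-1}}$-measurable, and it converges $\PP$-almost surely.
The worst-case regret is at least the average regret under $\QQ_k$. Also $\ell(n_k) \sim \log k$, so $a_kn_k \sim \sqrt{1-\epsilon}\sqrt{2n_k\ell(n_k)}$.
Using the total variation bound once more,
\eq{
L(\pi) \geq \sqrt{1-\epsilon}\ \E_\PP\left[\frac{\ip{W,\delta} - \epsilon}{\max\{1,\, \Var_W(\delta) + \epsilon\}}\right]\,.
}
Let $\epsilon \to 0$ and take the supremum over $\delta$.
\end{proof}

\section{Proof of Lemma \ref{lem:base}}\label{app:base}

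Assume that arm $1$ is optimal, and let $U_\epsilon$ count the steps $r$ with $\gamma^b_1(r) < \mu^* - \epsilon$.
For $k \geq 0$, cover the sample sizes in $[re^{-k-1}, re^{-k}]$ by $k+1$ intervals $[v, ve^{1/(k+1)}]$.
If step $r$ is counted and $N_1(r-1)$ lies in such an interval, then $-S_{1,s} \geq \epsilon v + \sqrt{2vf(e^k)}$ for some $s \leq ve^{1/(k+1)}$.
By \eqref{eq:max} and $f(e^k) \leq 4k$, this has probability at most
\eq{
\exp\left(-e^{-1/(k+1)}\big(f(e^k) + \epsilon^2v/2\big)\right) \leq \frac{e^{4-k}}{(k+1)^3}\exp\left(-\frac{\epsilon^2r}{2e^{k+2}}\right)\,.
}
Summing over $r$, the intervals and $k$ gives $\E[U_\epsilon] \leq 2e^6\epsilon^{-2}\sum_k(k+1)^{-2} = O(\epsilon^{-2})$.

Let $0 < \epsilon < \Delta_i/2$. Suppose arm $i$ is played in a step $K < r \leq n$ that is not counted by $U_\epsilon$, and let $s = N_i(r-1)$.
Then either $S_{i,s} \geq \epsilon s$ or $2f(r/s)/s \geq (\Delta_i - 2\epsilon)^2$. Since $\sum_se^{-\epsilon^2s/2} \leq 2/\epsilon^2$,
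\eq{
\E[N_i(n)] \leq 1 + O(\epsilon^{-2}) + \left|\set{s \leq n : 2f(n/s)/s \geq (\Delta_i - 2\epsilon)^2}\right|\,.
}
For (a) take $\epsilon = \Delta_i/4$. As $f(x) \leq 4x$, the last term is at most $6\sqrt n/\Delta_i$.
So $\Delta_i\E[N_i(n)] \leq \min\{n\Delta_i,\, O(\sqrt n + 1/\Delta_i)\} = O(\sqrt n)$.
For (b) bound the last term by $2f(n)/(\Delta_i - 2\epsilon)^2$, and let $n \to \infty$ and then $\epsilon \to 0$.
For (c) take $\epsilon = \Delta_i/4$ and note that $i \in A_r$ implies $s \geq r^{1/4} - 1$. For large $r$ this rules out the second alternative above.
The first has probability at most $\sum_{s \geq r^{1/4}-1}e^{-\epsilon^2s/2}$, which is summable in $r$. \qed

\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}

Write the measure as $\frac4K\mathrm{Leb} + \frac{K-4}{K}G$, where $G$ is a probability measure with quantile function $G^{-1}$.
It suffices to find $K$ variables with constant sum whose laws average to this measure, and then to permute them uniformly at random.

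For the first $K-4$ take $G^{-1}(\frac{j-U}{K-4})$ for $j = 1,\dots,K-4$, with $U$ uniform on $(0,1)$.
Their laws average to $G$, and by telescoping their sum $Z$ ranges over an interval of length at most one.
As in Skorokhod's embedding, the law of $Z$ is a mixture of laws that have mean $\E[Z]$ and at most two atoms.
Enlarge the probability space and condition on the component. If it has one atom, let $Y_1$ be uniform and $Y_2 = 1 - Y_1$.
Otherwise $Z - \E[Z]$ equals $s(1-a)$ with probability $a$ and $-sa$ with probability $1-a$, for some $a \in (0,1)$ and $s \in (0,1]$.
Let $U_1$ be uniform, coupled so that $U_1 \leq a$ in the first case and $U_1 > a$ in the second, and let $U_2 = (a - U_1) \bmod 1$.
Then $Z + s(U_1 + U_2) = \E[Z] + s$.
Put $k = \lfloor1/s\rfloor$ and $b = (1-ks)/2$, let $J$ be independent and uniform on $\{0,\dots,k-1\}$, and set
\eq{
Y_1 = b + s(J + U_1)\,, \qquad Y_2 = b + s(k - 1 - J + U_2)\,.
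}
Both are uniform on $[b,1-b]$, which has length at least $1/2$.

In either case $Z + Y_1 + Y_2 = \E[Z] + 1$. Unconditionally, $Y_1$ and $Y_2$ have a common density $q \leq 2$ that is symmetric about $1/2$.
Finally let $Y_3$ have density $2 - q$ and $Y_4 = 1 - Y_3$. The laws of $Y_1,\dots,Y_4$ average to Lebesgue measure, and the total sum is $\E[Z] + 2$. \qed

\section{Table of Notation}

\begin{tabular}{p{3cm}p{10cm}}
$p(n)$ & allocation $T(n)/n$ \\
$\ell(n)$ & $\log\max\{e,\log n\}$ \\
$S_{i,s}$, $x_i(s)$ & noise sum of arm $i$, and $S_{i,s}/\sqrt{2s\ell(n)}$ \\
$L(\pi)$ & limit superior of the worst-case regret divided by $\sqrt{2n\ell(n)}$ \\
$\psi$, $\Psi$, $\kappa_K$ & defined before Theorem~\ref{thm:main} \\
$\beta_K$ & solution of $\sin(\beta)/\beta = 1 - 1/K$ \\
$J_r$, $N_i(r)$, $A_r$ & arm, counts and candidate set of the base algorithm \\
$M$, $W^A$ & block length, and weights of stream $A$ \\
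$\phi_x$, $F$ & value of $\psi$ for equal gaps, and the optimal marginal \\
\end{tabular}

\end{document}
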